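\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Lev}{\mathcal{L}_{\mathrm{Even}}}
\newcommand{\Zev}{Z_{\mathrm{Even}}}
\newcommand{\Zd}{Z^{\dagger}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\one}{\mathbf{1}}

\title{Loop Series in Near-Quadratic Time and\\ the Optimal Relaxation Time of the Worm Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief Propagation (BP) approximates the partition function of a Graphical Model (GM), and the loop series expresses its error exactly. Ahn, Chertkov and Shin showed that the 2-regular part of this series can be estimated by Markov Chain Monte Carlo (MCMC) with the Worm algorithm. Their scheme takes time $\Ot((n^9w_{\min}^{-1}+n^6s^{-2})\varepsilon^{-2})$, where $n$ is the number of variables, $w_{\min}$ the smallest edge weight, $s$ the average sign of the series and $\varepsilon$ the relative error. We first prove that the Worm algorithm has relaxation time at most $6\Delta n^2$ on every graph with $m$ edges and maximum degree $\Delta$. This is optimal up to the constant, and the previous bound was $O(\Delta mn^4)$. We then estimate the series in time $\Ot(n^2s^{-1}\varepsilon^{-2})$. In particular, the ferromagnetic Ising partition function can be approximated in time $\Ot(n^2\varepsilon^{-2})$ on every graph and at every temperature, with no external field. This saves a factor $n$ over simulated annealing with the recent sampler of Feng, Guo and Zhang, and it is nearly linear in the input size for dense graphs.
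\end{abstract}

\section{Introduction}

A GM describes a joint distribution as a product of local factors on a graph, and many inference tasks reduce to computing its partition function. BP gives a fast estimate of this quantity, whose error on graphs with cycles is hard to control. MCMC gives estimates of any accuracy, but is often slow. The Loop Calculus \cite{CC} writes the error of BP as a sum over subgraphs, called the loop series (LS). The part of the LS formed by 2-regular loops is exactly computable on planar graphs \cite{CCT}.

Ahn, Chertkov and Shin \cite{ACS} approximated the 2-regular LS without planarity. After reducing the maximum degree to three, they sample loops with the Worm algorithm \cite{PS} in $\Ot(n^6)$ steps and pass the samples to simulated annealing. The parameters in their main theorem amount to the running time
\[
\Ot\big((n^9w_{\min}^{-1}+n^6s^{-2})\,\varepsilon^{-2}\big),
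\]
where $s$ is the ratio of the series to the sum of the absolute values of its terms.

With its signs removed, the series is the partition function of a ferromagnetic Ising model without field, first approximated by Jerrum and Sinclair \cite{JS}. Collevecchio et al.\ \cite{CGHT} bounded the relaxation time of the Worm algorithm for this model by $O(\Delta mn^4)$. Related path arguments appear in \cite{GJ,TBP}, and we know of no better general bound for this chain. Recently, Feng, Guo and Zhang \cite{FGZ} used the random-cluster dynamics to draw one sample in time $\Ot(n^2)$ at any fixed temperature. Annealing \cite{SVV} uses $\Ot(n\varepsilon^{-2})$ samples on sparse graphs, so their sampler leads to an estimate in time $\Ot(n^3\varepsilon^{-2})$. This is the best bound valid at all temperatures that we can derive from the literature. Faster algorithms are available when the field is bounded away from zero \cite{CZ}, or up to the tree uniqueness threshold \cite{Miao}.

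We first determine the worst-case relaxation time of the Worm algorithm. It is $\Theta(\Delta n\chi)$, where $\chi\le n$ is the susceptibility. Earlier proofs join two loops by a single path that unwinds all the cycles of their symmetric difference. We keep the encoding of \cite{JS}, but treat these cycles as the coordinates of a hypercube and apply Enflo's inequality \cite{Enflo}. Each cycle can then be unwound separately from each of its vertices, and the number of starting points cancels the length of the path.

We next give our main result, an estimator for the 2-regular LS with running time $\Ot(n^2s^{-1}\varepsilon^{-2})$. Like \cite{JS}, it starts from a strong external field and removes it gradually. The key observation is that approximately independent samples are not needed along the way. The derivative of the log-partition function is the mean of a single observable. In a suitable Markov Chain (MC), the average of this observable over time $T$ has variance $\Ot(n/T)$ at every temperature and field, and a unit of time costs $\Ot(n)$ operations. By the Lee--Yang theorem \cite{LY}, polylogarithmically many field values suffice to integrate the derivative. The burn-in of the MC is therefore paid only polylogarithmically many times.

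Several ingredients of this estimator are borrowed. Our burn-in bound is a weighted version of the argument in \cite{FGZ}, and contracting well-connected vertices is also their idea. Our variance bound combines a version of their covariance computation, rooted at one vertex, with the variational method of Kipnis and Varadhan \cite{KV}. Thermodynamic integration is classical \cite{GM} and was recently applied to counting matchings \cite{MY}, while zero-freeness is a standard tool in deterministic counting \cite{Barvinok}. Signs are handled by the improved estimator of the meron-cluster method \cite{CW}.

Altogether, for constant $s$ and $\varepsilon$, the whole estimate costs as much as one sample of \cite{FGZ}, up to logarithms. The usual annealing reduction would match this only if each sample took time $\Ot(n)$. The result needs no lower bound on the weights and no knowledge of $s$, and it holds for sums over even subgraphs of graphs of any degree.

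\section{Preliminaries}

\subsection{Graphical models and loop calculus}

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m\ge1$ edges and maximum degree $\Delta$. A pairwise binary GM on $G$ has partition function
\[
Z=\sum_{x\in\{0,1\}^V}\prod_{v\in V}\psi_v(x_v)\prod_{uv\in E}\psi_{u,v}(x_u,x_v).
\]
A BP fixed point provides beliefs $\tau_v,\tau_{u,v}$, with $0<\tau_v(1)<1$, and the Bethe approximation $Z_{\mathrm{Bethe}}$. The LS \cite{CC} expands $Z_{\mathrm{Loop}}=Z/Z_{\mathrm{Bethe}}$ over the edge sets with no vertex of degree one. The term of a 2-regular loop $F$, in which all degrees are $0$ or $2$, equals $\prod_{e\in F}\theta_e$, where
\[
\theta_{uv}=\frac{\tau_{u,v}(1,1)-\tau_u(1)\tau_v(1)}{\sqrt{\tau_u(0)\tau_u(1)\tau_v(0)\tau_v(1)}}.
\]
This is a correlation coefficient, so it lies in $[-1,1]$. The sum of these terms is $Z_{\text{2-Loop}}$.

\subsection{Even subgraphs and random clusters}

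From now on the weights $\theta_e\in[-1,1]$ are arbitrary. We delete edges of weight zero and isolated vertices, and set $w_e=|\theta_e|$. For $A\subseteq E$, let $w(A)=\prod_{e\in A}w_e$, let $d_A(v)$ be the degree of $v$ in $A$, and let $\partial A$ be the set of vertices of odd degree. With $\oplus$ denoting symmetric difference, put
\[
\cL_{uv}=\{A:\partial A=\{u\}\oplus\{v\}\},\qquad \Lev=\cL_{uu}=\{A:\partial A=\emptyset\},
\]
\[
\Zev=\sum_{F\in\Lev}\prod_{e\in F}\theta_e,\qquad
\Zd=\sum_{F\in\Lev}w(F),\qquad s=\frac{\Zev}{\Zd},\qquad \mu(F)=\frac{w(F)}{\Zd}.
\]
In the setting $\Delta\le3$ of \cite{ACS}, the even subgraphs are exactly the 2-regular loops. Then $\Zev=Z_{\text{2-Loop}}$, and $s$ is the quantity called $1-2\zeta$ there. The two-point function and the susceptibility are
\[
g_{uv}=\frac1{\Zd}\sum_{A\in\cL_{uv}}w(A),\qquad \chi=\max_{u}\sum_{v}g_{uv}.
\]

Let $\xi\subseteq E$ contain each edge $e$ independently with probability $w_e$. For $f:2^E\to\mathbb R$, write $\hat f(A)=\E f(A\cup\xi)$. The random-cluster distribution on edge sets $\omega\subseteq E$ is
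\[
\phi(\omega)=\frac1{\Zd}\,P[\xi=\omega]\,2^{|\omega|-n+\kappa(\omega)},
\]
where $\kappa(\omega)$ counts the components of $(V,\omega)$. Edges in $\omega$ are called open, and $u\leftrightarrow v$ means that $u$ and $v$ lie in one component. We call $\omega$ \emph{balanced} if each of its cycles has an even number of edges with $\theta_e<0$. These definitions also apply to multigraphs, where a self-loop adds two to the degree. So do the following standard facts (see \cite{GrJ,FGZ}), which we prove in Appendix~\ref{app:lift} for completeness.

\begin{lemma}\label{lem:lift}
\begin{enumerate}
\item[(a)] If $F\sim\mu$ is independent of $\xi$, then $\omega=F\cup\xi$ has law $\phi$. Given $\omega$, the set $F$ is a uniform even subgraph of $\omega$.
\item[(b)] For all $u,v$ and $f$, we have $\frac1{\Zd}\sum_{A\in\cL_{uv}}w(A)\hat f(A)=\E_\phi[f\,\one_{u\leftrightarrow v}]$. In particular, $g_{uv}\le1$ and $\chi\le n$.
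\item[(c)] $s=\phi(\omega\text{ is balanced})$.
\end{enumerate}
\end{lemma}

In running times, an arithmetic operation, an elementary function evaluation and a uniform random number each have unit cost. The notation $\Ot$ hides a fixed power of the logarithms of $n$, $1/s$ and the inverse accuracy parameters. It hides no other dependence on the weights.

\section{Estimating 2-regular loop series via MCMC}

This section has two parts. The first gives the sharp analysis of the Worm algorithm, and the second describes our estimator for $\Zev$. Both rely on one switching inequality, Lemma~\ref{lem:switch} in Appendix~\ref{app:worm}.

\subsection{Sampling 2-regular loops}

We use the lazy Metropolis form of the Worm algorithm \cite{CGHT}, on which the analysis in \cite{ACS} is based. Its states are the sets $A$ with $|\partial A|\le2$. Its stationary distribution is $\pi(A)\propto\Psi(A)w(A)$, where $\Psi(A)=n$ if $A$ is even and $\Psi(A)=2$ otherwise. With probability $1/2$ it stays at $A$, and otherwise it moves as follows.
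\begin{enumerate}
\item Choose $x$ uniformly from $V$ if $A$ is even, and uniformly from $\partial A$ if not.
\item Choose a uniform edge $e$ of $G$ at $x$ and propose $A'=A\oplus\{e\}$.
\item Accept with probability $\min\{1,\pi(A')q(A',A)/(\pi(A)q(A,A'))\}$, where $q$ is the proposal kernel of steps 1 and 2.
\end{enumerate}
The relaxation time $\trel$ is the inverse of the spectral gap of this MC.

\begin{theorem}\label{thm:worm}
For every graph and all weights $w_e\in(0,1]$,
\[
\trel\le 6\Delta n\chi\le6\Delta n^2.
\]
Conversely, suppose that $G$ is $\Delta$-regular and has a spanning subgraph consisting of disjoint cycles of length $\ell$. Then there are weights for which $\ell\le\chi\le\ell+1$ and $\trel\ge\Delta n\chi/7$.
\end{theorem}

The proof is in Appendix~\ref{app:worm}. The case $\ell=n$ shows that the order $\Delta n^2$ is attained on every regular Hamiltonian graph. The theorem also speeds up the rejection sampler of \cite{ACS}, which we run without restarts.

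\begin{algorithm}[H]
\caption{Sampling even subgraphs}\label{alg:sample}
\begin{algorithmic}[1]
\State {\bf Input:} Number of trials $N$; numbers of iterations $T_0,T_1$.
\State Run the Worm algorithm for $T_0$ steps from $\emptyset$.
\For{$i=1\to N$}
\State Run $T_1$ further steps. If the state is even, output it and stop.
\EndFor
\State Output $\emptyset$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:sample}
Given $0<\delta<1$, let $t=6\Delta n^2$ and choose
\[
N=\lceil n\log(3/\delta)\rceil,\qquad T_0=\lceil t(m+\log(3n/\delta))\rceil,\qquad T_1=\lceil t\log(3N^2/\delta)\rceil .
\]
Then the output of Algorithm~\ref{alg:sample} is within total variation distance $\delta$ of $\mu$.
\end{corollary}

For $\Delta\le3$ this takes $\Ot(n^3)$ steps, in place of $\Ot(n^6)$. From a cold start it is still slower than the random-cluster sampler of \cite{FGZ}, so our estimator runs on random clusters.

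\subsection{Field integration for approximating 2-regular loop series}\label{sec:est}

Since $\Zev=s\Zd$, we estimate $\Zd$ and $s$ separately. We describe the components first and then the full algorithm.

\paragraph{The MC.}
Consider a multigraph without self-loops, with weights in $(0,1)$. The \emph{cluster chain} runs in continuous time and starts with all edges open. An open edge $e$ closes at rate $1-w_e$. A closed edge $e$ opens at rate $2w_e$ if its ends are connected by open edges, and at rate $w_e$ otherwise. This MC is reversible with respect to $\phi$.

\paragraph{Contraction.}
The cost of the cluster chain grows with the total edge weight. The following procedure $\textsc{Contract}(\delta)$ makes this weight $\Ot(n)$.
\begin{enumerate}
\item Let $k=\lceil4\log(m/\delta)\rceil$. Draw $\lceil8\log(2m/\delta)\rceil$ independent edge sets, each containing every edge $e$ independently with probability $w_e/k$.
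\item Mark $e$ if $w_e=1$, or if its ends are connected in at least half of these sets. If the unmarked edges have total weight above $4kn$, mark all edges.
\item Merge each component of the marked edges into one vertex, keeping all edges. Call the resulting multigraph $G'$ and its number of vertices $n'$. Let $H$ be $G'$ without its self-loops.
\end{enumerate}
This takes time $\Ot(m)$. The weights of $H$ lie in $(0,1)$, and their sum $W$ is at most $4kn$.

The procedure $\textsc{Sample}(\delta)$ draws an approximate sample from $\phi$. It calls $\textsc{Contract}(\delta/3)$ and runs the cluster chain on $H$ for time $(n+1)\log(3m/\delta)$. It then adds each self-loop $e$ of $G'$ independently with probability $2w_e/(1+w_e)$, and returns the resulting subset of $E$.

\paragraph{Integration.}
For $0<x<1$, let $H_x$ be $H$ with a new vertex $o$, joined to every other vertex by an edge of weight $\sqrt x$. Each $A\subseteq E(H)$ extends uniquely to an even subgraph $F$ of $H_x$, and $d_F(o)=|\partial A|$. Thus the total weight of the even subgraphs of $H_x$ is the polynomial
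\[
Q(x)=\sum_{A\subseteq E(H)}w(A)\,x^{|\partial A|/2}.
\]
Here $Q(0)=\Zd(H)$ and $Q(1)=\prod_{e\in E(H)}(1+w_e)$. Each self-loop $e$ contributes a factor $1+w_e$ to $\Zd(G')$, so
\begin{equation}\label{eq:integral}
\Zd(G')=\exp\Big(-\int_0^1\rho(x)\,dx\Big)\prod_{e\in E}(1+w_e),\qquad\text{where }\rho=Q'/Q.
\end{equation}
Let $Y(\omega)$ be half the number of edges at $o$ that lie on a cycle of $\omega$. A uniform even subgraph of $\omega$ contains each edge on a cycle with probability $1/2$, and contains no other edge. Hence Lemma~\ref{lem:lift}(a), applied to $H_x$, gives
\begin{equation}\label{eq:Y}
Y(\omega)=\E[d_F(o)\mid\omega],\qquad \E_\phi Y=2x\rho(x).
\end{equation}
We integrate with Fej\'er's first quadrature rule \cite{Fejer}. On a given interval, its $r$ nodes are the interior Chebyshev points, its weights are positive and explicit, and it is exact for polynomials of degree less than $r$. We apply it on $[2^{-i},2^{-i+1}]$ for $i=1,\dots,r$, and denote all the resulting nodes and weights by $x_j,\lambda_j$, for $1\le j\le r^2$.

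\begin{algorithm}[H]
\caption{Approximation for $\Zev$}\label{alg:est}
\begin{algorithmic}[1]
\State {\bf Input:} Accuracy $0<\varepsilon\le1$. Set $\alpha=\varepsilon/10$, $r=\lceil\log_2(n^2/\alpha)\rceil$ and $K=\lceil80\alpha^{-2}\rceil$.
\State Obtain $H$, $n'$ and $W$ from $\textsc{Contract}(\alpha/2)$.
\State Set $T_0=(n+2)\log(20r^2(m+n))$ and $T=\lceil50r(W+n)\alpha^{-2}\rceil$.
\For{$j=1\to r^2$}
\State Run an independent cluster chain $(\omega_t)$ on $H_{x_j}$, and set $\bar Y_j\leftarrow\frac1T\sum_{t=1}^TY(\omega_{T_0+t})$.
\EndFor
\State Call $\textsc{Sample}(1/(40i^2))$ independently for $i=1,2,\dots$, until $K$ of the outputs are balanced in $G$. Let $N$ be the number of calls.
\State {\bf Output:} $\displaystyle\widehat Z\leftarrow\frac KN\;2^{n'-n}\exp\Big(-\sum_j\frac{\lambda_j}{2x_j}\bar Y_j\Big)\prod_{e\in E}(1+w_e)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
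Let $G$ be any simple graph with weights $\theta_e\in[-1,1]$ such that $s>0$. Algorithm~\ref{alg:est} runs in expected time $\Ot(n^2s^{-1}\varepsilon^{-2})$, and
\[
P\big[\,|\widehat Z-\Zev|\le\varepsilon\Zev\,\big]\ge\tfrac34 .
\]
The median of $O(\log\nu^{-1})$ independent runs has this accuracy with probability at least $1-\nu$. For $\Delta\le3$, the estimated quantity is $Z_{\text{2-Loop}}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. By Lemma~\ref{lem:lift}(c), the condition $s>0$ only excludes $\Zev=0$. If all $\theta_e\ge0$, then $s=1$.

Over all graphs, the exponent of $n$ cannot be improved. Give every edge of the complete graph weight $1$. Lowering one weight to $1/10$ multiplies $\Zev$ by $0.55$. An algorithm with $\varepsilon=1/4$ must detect whether such an edge is present, so it must read $\Omega(n^2)$ weights.

\section{Estimating full loop series via MCMC}

Theorem~\ref{thm:main} has no degree restriction, so it also applies to the full LS. Suppose that all factors of the GM are positive. In the variables $\sigma_v=2x_v-1$, we can write $Z=c\,Z(\beta,h)$ with an explicit constant $c$, where
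\[
Z(\beta,h)=\sum_{\sigma\in\{\pm1\}^V}\exp\Big(\sum_{uv\in E}\beta_{uv}\sigma_u\sigma_v+\sum_{v\in V}h_v\sigma_v\Big).
\]

\begin{corollary}\label{cor:full}
Let $s^*=Z(\beta,h)/Z(|\beta|,|h|)$. Then $Z$ can be estimated within relative error $\varepsilon$, with probability at least $3/4$, in expected time $\Ot(n^2\varepsilon^{-2}/s^*)$. Given a BP fixed point, the same holds for $Z_{\mathrm{Loop}}$. If all $\beta_{uv}\ge0$ and the fields are all nonnegative or all nonpositive, the time is $\Ot(n^2\varepsilon^{-2})$, uniformly in $\beta$ and $h$.
\end{corollary}

\begin{proof}
Give each edge $uv$ the weight $\tanh\beta_{uv}$, and join a new vertex to each $v$ by an edge of weight $\tanh h_v$. Expanding each factor as $e^{a\sigma}=(1+\sigma\tanh a)\cosh a$ gives
\[
Z(\beta,h)=2^n\,\Zev\prod_{uv\in E}\cosh\beta_{uv}\prod_{v\in V}\cosh h_v,
\]
where $\Zev$ refers to the enlarged graph. The same identity relates $Z(|\beta|,|h|)$ to $\Zd$, so the average sign is $s^*$ and Theorem~\ref{thm:main} applies. In the last case $s^*=1$, because $Z(\beta,h)=Z(\beta,-h)$.
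\end{proof}

Here BP enters only through the normalization $Z_{\mathrm{Bethe}}$.

\section{Conclusion}

We have shown that the 2-regular LS can be estimated in time $\Ot(n^2s^{-1}\varepsilon^{-2})$, and that the worst-case relaxation time of the Worm algorithm is $\Theta(\Delta n^2)$. The sign problem is reduced but not removed, since $s$ can be exponentially small in frustrated models. For $\Delta\le3$, our bound on the mixing time of the Worm algorithm from $\emptyset$ exceeds the bound on its relaxation time by a factor of order $n$, and we do not know whether this factor is needed. We also leave open whether subquadratic estimation is possible on sparse graphs at all temperatures.

\appendix

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

For all $A,\omega\subseteq E$,
\begin{equation}\label{eq:lift}
w(A)\,P[A\cup\xi=\omega]=\one_{A\subseteq\omega}\,P[\xi=\omega].
\end{equation}
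The even subsets of $\omega$ form a vector space over $\mathbb F_2$ of dimension $|\omega|-n+\kappa(\omega)$, spanned by the cycles of $\omega$. Dividing \eqref{eq:lift} by $\Zd$ for even $A$ gives (a). The subsets of $\omega$ in $\cL_{uv}$ form a coset of this space if $u\leftrightarrow v$, and there are none otherwise. Multiplying \eqref{eq:lift} by $f(\omega)$ and summing over $A\in\cL_{uv}$ and $\omega$ gives (b). Finally, the sign of $\prod_{e\in F}\theta_e$ is a character of the space. Its mean is $1$ if $\omega$ is balanced and $0$ otherwise, so (c) follows from (a).

\section{Proof of Theorem~\ref{thm:worm}}\label{app:worm}

We begin with the switching inequality. It is stated for multigraphs without self-loops, where two parallel edges form a cycle.

For every $D\subseteq E$ with $|\partial D|\le2$, fix a partition of $D$ into oriented simple cycles and, if $\partial D\neq\emptyset$, one simple path between its two odd vertices. Let $I\in\Lev$, $J\in\cL_{uv}$ and $D=I\oplus J$. \emph{Switching} a set $S\subseteq D$ replaces $(I,J)$ by $(I\oplus S,J\oplus S)$. This preserves both $D$ and $w(I)w(J)$.

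If $u\ne v$, the only \emph{route} of $(I,J)$ is the path of $D$, traversed from $u$. If $u=v$, the routes are the cycles of the partition that pass through $u$, each traversed from $u$ along its orientation. For a route $R=(e_1,\dots,e_{|R|})$, put $I_j=I\oplus\{e_1,\dots,e_j\}$. Then $I_j\in\cL_{ux}$, where $x$ is the vertex reached after $j$ edges. For a real function $f$ on edge sets and $p\in\{1,2\}$, define
\begin{align*}
S^{(p)}_{uv}(f)&=\frac1{(\Zd)^2}\sum_{I\in\Lev}\sum_{J\in\cL_{uv}}w(I)w(J)\sum_{R}\sum_{j=1}^{|R|}|f(I_j)-f(I_{j-1})|^p,\\
\cG^{(p)}_u(f)&=\frac1{\Zd}\sum_{e\in E}\sum_{x\in e}\ \sum_{A\in\cL_{ux},\,e\notin A}w(A\cup e)\,|f(A\cup e)-f(A)|^p .
\end{align*}
We also write $\cG(f)=\sum_u\cG^{(2)}_u(f)$.

\begin{lemma}\label{lem:switch}
For every $u$, we have $S^{(p)}_{uu}(f)\le\cG^{(p)}_u(f)$ and $\sum_vS^{(p)}_{uv}(f)\le\chi\,\cG^{(p)}_u(f)$.
\end{lemma}

\begin{lemma}\label{lem:even}
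For every $f$, we have $2\Var_\mu f\le\cG(f)$.
\end{lemma}

These lemmas are proved in Sections~\ref{pf:switch} and~\ref{pf:even}. We now deduce the theorem.

\paragraph{Upper bound.}
The factor $\Psi(A)$ counts the ordered pairs $(u,v)$ with $A\in\cL_{uv}$. Hence
\[
\pi(A)=\frac{\Psi(A)w(A)}{\Xi\,\Zd},\qquad\text{where }\Xi=\sum_{u,v}g_{uv}\le n\chi .
\]
Let $P_{\mathrm{WA}}$ be the transition matrix. Its Dirichlet form is
\[
\mathcal E(f)=\sum_e\sum_{A\not\ni e}\pi(A)P_{\mathrm{WA}}(A,A\cup e)\,(f(A\cup e)-f(A))^2,
\]
and $\trel$ is the supremum of $\Var_\pi f/\mathcal E(f)$ over nonconstant $f$.

Let $c(A,e)$ count the pairs $(u,x)$ with $x\in e$ and $A\in\cL_{ux}$. Replacing $x$ by the other end of $e$ shows that $c(A,e)=c(A\oplus e,e)$. A proposal amounts to choosing one of the $\Psi(A)$ pairs $(u,x)$ with $A\in\cL_{ux}$ and then an edge at $x$, both uniformly. So $\Psi(A)q(A,A\oplus e)\ge c(A,e)/\Delta$. For $e\notin A$ we have $w(A)\ge w(A\cup e)$, and the lazy Metropolis rule gives
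\[
\pi(A)P_{\mathrm{WA}}(A,A\cup e)\ge\frac{c(A,e)\,w(A\cup e)}{2\Delta\,\Xi\,\Zd}.
\]
Therefore
\begin{equation}\label{eq:dirichlet}
\cG(f)\le2\Delta\,\Xi\,\mathcal E(f).
\end{equation}

Subtract a constant from $f$ so that $\E_\mu f=0$. For $u\ne v$, switching the route $R$ is a weight-preserving bijection from $\Lev\times\cL_{uv}$ to $\cL_{uv}\times\Lev$. Since $|R|\le n$, the Cauchy--Schwarz inequality along $R$ gives
\begin{align*}
\frac1{\Zd}\sum_{A\in\cL_{uv}}w(A)f(A)^2
&=\frac1{(\Zd)^2}\sum_{I\in\Lev}\sum_{J\in\cL_{uv}}w(I)w(J)f(I\oplus R)^2\\
&\le2g_{uv}\Var_\mu f+2nS^{(2)}_{uv}(f).
\end{align*}
For $u=v$ the left side equals $\Var_\mu f$, so the final bound holds there too. Summing over $u,v$ and using both lemmas and \eqref{eq:dirichlet}, we obtain
\[
\Xi\Var_\pi f\le\Xi\,\E_\pi f^2\le(\Xi+2n\chi)\,\cG(f)\le3n\chi\,\cG(f)\le6\Delta n\chi\,\Xi\,\mathcal E(f).
\]

\paragraph{Lower bound.}
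Give weight $1$ to the edges of the spanning cycles and weight $\gamma$ to all other edges. By Lemma~\ref{lem:lift}(b), $g_{uv}=1$ when $u,v$ lie on the same cycle. For all other pairs, $g_{uv}\to0$ as $\gamma\to0$. Thus $\chi\ge\ell$ and $\chi\to\ell$. In the limit, $\pi$ chooses a uniform ordered pair $(u,v)$ on a common cycle, and then a uniform member of $\cL_{uv}$ that uses only cycle edges.

Fix one cycle $C$ and let $f(A)=|A\cap C|/\ell-1/2$. In the limit $\E_\pi f=0$, by the symmetry $A\mapsto A\oplus C$. If the pair is not on $C$, then $f^2=1/4$. If it is on $C$, the conditional mean of $f^2$ is $\frac1\ell\sum_{j=0}^{\ell-1}(j/\ell-1/2)^2\ge1/12$. So the limiting variance is at least $1/12$.

A stationary step proposes an edge of $C$ with limiting probability $\frac12\cdot\frac\ell n\cdot\frac2\Delta$. Only these steps change $f$, and they change it by at most $1/\ell$. Hence $\limsup_{\gamma\to0}\mathcal E(f)\le1/(2\Delta n\ell)$, and $\liminf_{\gamma\to0}\trel\ge\Delta n\ell/6$. Any sufficiently small $\gamma$ gives the claim. This proves Theorem~\ref{thm:worm}.

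\subsection{Proof of Lemma~\ref{lem:switch}}\label{pf:switch}

Fix $u$ and $v$. To the term $(I,J,R,j)$ of $S^{(p)}_{uv}$, assign
\[
e=e_j,\qquad A=I_j\setminus e,\qquad B=I\oplus J\oplus(A\cup e).
\]
Since $\{I_{j-1},I_j\}=\{A,A\cup e\}$, the ends of $e$ can be named $x,y$ so that $A\in\cL_{ux}$ and $A\cup e\in\cL_{uy}$. Then $B\in\cL_{yv}$. The pair $(A\cup e,B)$ arises from $(I,J)$ by a switching, so $w(I)w(J)=w(A\cup e)w(B)$.

The assignment is injective. The triple $(e,A,B)$ determines $D=B\oplus(A\cup e)$, hence the route $R$ containing $e$ and the position $j$ of $e$ in it. These determine $\partial I_j$. As $\partial A\ne\partial(A\cup e)$, we learn which of $A$ and $A\cup e$ is $I_j$. We then recover $I=I_j\oplus\{e_1,\dots,e_j\}$ and $J=I\oplus D$.

Summing over all $B\in\cL_{yv}$ now gives
\[
S^{(p)}_{uv}(f)\le\frac1{\Zd}\sum_e\sum_{x\in e}g_{yv}\sum_{A\in\cL_{ux},\,e\notin A}w(A\cup e)\,|f(A\cup e)-f(A)|^p,
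\]
where $y$ is the end of $e$ other than $x$. The two claims follow from $g_{yu}\le1$ and $\sum_vg_{yv}\le\chi$.

\subsection{Proof of Lemma~\ref{lem:even}}\label{pf:even}

Let $z$ be uniform in $\{\pm1\}^k$, and let $z^i$ be $z$ with coordinate $i$ negated. Enflo's inequality \cite{Enflo} states that every real function $h$ on the cube satisfies
\[
\E(h(z)-h(-z))^2\le\sum_{i=1}^k\E(h(z)-h(z^i))^2 .
\]
Indeed, in terms of the Fourier coefficients $h_S$, the two sides are $4\sum_{|S|\text{ odd}}h_S^2$ and $4\sum_S|S|h_S^2$.

Let $I,J\sim\mu$ be independent. The pairs with a given $D=I\oplus J$ split into orbits under switching the cycles of the partition of $D$. Each orbit is a cube on which $w(I)w(J)$ is constant, and its antipodal map exchanges $I$ and $J$. Applying the inequality to $f(I)$ on each orbit gives
\[
2\Var_\mu f=\E(f(I)-f(J))^2\le\E\sum_{C}(f(I\oplus C)-f(I))^2,
\]
where $C$ runs over the cycles of the partition. For each of the $|C|$ vertices $u$ of $C$, the route along $C$ from $u$ satisfies
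\[
(f(I\oplus C)-f(I))^2\le|C|\sum_{j=1}^{|C|}(f(I_j)-f(I_{j-1}))^2 .
\]
Averaging over these $|C|$ vertices cancels the factor $|C|$ and leaves a sum over $u$. Thus $2\Var_\mu f\le\sum_uS^{(2)}_{uu}(f)$, and Lemma~\ref{lem:switch} finishes the proof.

\subsection{Proof of Corollary~\ref{cor:sample}}

Let $\Pi f=\E_\pi f$. By laziness and Theorem~\ref{thm:worm}, $\|P_{\mathrm{WA}}^T-\Pi\|\le e^{-T/t}$ on $L^2(\pi)$. Since $\pi(\emptyset)\ge1/(n2^m)$, the total variation distance from $\pi$ after $T_0$ steps is at most $\pi(\emptyset)^{-1/2}e^{-T_0/t}\le\delta/3$.

Suppose that the trials start from $\pi$. Let $U=P_{\mathrm{WA}}^{T_1}$, and let $M$ be multiplication by the indicator of the non-even states. For $\mathcal S\subseteq\Lev$, the algorithm stops at trial $i$ with output in $\mathcal S$ with probability $\E_\pi[(UM)^{i-1}U\one_{\mathcal S}]$. All these operators are contractions, so replacing each $U$ by $\Pi$ changes this number by at most $ie^{-T_1/t}$. The errors for $i\le N$ sum to at most $\delta/3$. After the replacement, the probabilities sum to
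\[
\mu(\mathcal S)\big(1-(1-\pi(\Lev))^N\big)\ge\mu(\mathcal S)-\delta/3,
\]
because $\pi(\Lev)=n/\Xi\ge1/n$. Hence the actual output lies in $\mathcal S$ with probability at least $\mu(\mathcal S)-\delta$, for every $\mathcal S$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need one lemma for each component in Section~\ref{sec:est}. The saving of a factor $n$ comes from part (b) of the first.

\begin{lemma}\label{lem:chain}
Consider the cluster chain on a multigraph without self-loops that has $n$ vertices, $m$ edges, and weights in $(0,1)$ with sum $W$.
\begin{enumerate}
\item[(a)] From the all-open state, the law of $\omega_t$ is within total variation distance $me^{-t/(n+1)}$ of $\phi$, and $\E|\omega_t|\le2W+me^{-t/(n+1)}$.
\item[(b)] Let $o$ be any vertex, and define $Y$ as in Section~\ref{sec:est}. If $\omega_0\sim\phi$, then for every integer $T\ge1$,
\[
\Var\Big(\frac1T\sum_{t=1}^TY(\omega_t)\Big)\le\frac{10W}T .
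\]
\item[(c)] The chain can be simulated up to time $t$ with $O((n+m+Wt)\log^2(n+m+1))$ expected operations.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:contract}
Let $0<\delta<1/2$. With probability at least $1-\delta$, the output of $\textsc{Contract}(\delta)$ satisfies
\[
(1-\delta)\Zd\le2^{n'-n}\Zd(G')\le\Zd,
\]
and the random-cluster distribution $\phi'$ of $G'$ is within total variation distance $\delta$ of $\phi$.
\end{lemma}

\begin{lemma}\label{lem:quad}
With $\alpha$ and $r$ as in Algorithm~\ref{alg:est},
\[
\Big|\int_0^1\rho(x)\,dx-\sum_j\lambda_j\rho(x_j)\Big|\le\alpha
\qquad\text{and}\qquad\sum_j\Big(\frac{\lambda_j}{2x_j}\Big)^2\le\frac r4 .
\]
\end{lemma}

The proofs are in Sections~\ref{pf:chain}--\ref{pf:quad}. Under $\phi'$, each self-loop $e$ is open independently with probability $2w_e/(1+w_e)$, and the other edges follow the random-cluster distribution of $H$. By Lemmas~\ref{lem:chain} and~\ref{lem:contract}, the output of $\textsc{Sample}(\delta)$ is therefore within distance $\delta$ of $\phi$. Its expected cost is $\Ot(m+nW)=\Ot(n^2)$.

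\paragraph{Accuracy.}
Each of the following five statements fails with probability at most $1/20$.
\begin{enumerate}
\item The contraction in line 2 satisfies $|\log(2^{n'-n}\Zd(G')/\Zd)|\le\alpha$. This is Lemma~\ref{lem:contract} with $\delta=\alpha/2\le1/20$.
\item Under a suitable coupling, the $r^2$ chains agree with independent stationary chains from time $T_0$ on. This follows from Lemma~\ref{lem:chain}(a), since $H_x$ has at most $n+1$ vertices and $m+n$ edges.
\item For the stationary chains, $\sum_j\frac{\lambda_j}{2x_j}\bar Y_j$ is within $\alpha$ of $\sum_j\lambda_j\rho(x_j)$. Given $H$, the second sum is the mean of the first, by \eqref{eq:Y}. The total weight of $H_x$ is at most $W+n$, so Lemmas~\ref{lem:chain}(b) and~\ref{lem:quad} bound the variance by $\frac r4\cdot\frac{10(W+n)}T\le\frac{\alpha^2}{20}$. Chebyshev's inequality applies.
\item Under a suitable coupling, all samples in line 7 agree with independent exact samples from $\phi$. This holds because $\sum_i1/(40i^2)\le1/20$.
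\item For exact samples, $|sN/K-1|\le\alpha/2$, and hence $|\log(K/N)-\log s|\le\alpha$. By Lemma~\ref{lem:lift}(c), $N$ is a sum of $K$ independent geometric variables of mean $1/s$. So $sN/K$ has mean $1$ and variance at most $1/K\le\alpha^2/80$, and Chebyshev's inequality applies again.
\end{enumerate}
With probability at least $3/4$ all five hold. Then \eqref{eq:integral} and Lemma~\ref{lem:quad} give $|\log(\widehat Z/\Zev)|\le4\alpha=0.4\varepsilon$, which implies the claimed accuracy. The statement about the median follows from Hoeffding's inequality.

\paragraph{Running time.}
We have $W=\Ot(n)$, $T_0+T=\Ot(n\varepsilon^{-2})$ and $r=\Ot(1)$. By Lemma~\ref{lem:chain}(c), the chains in line 5 cost $\Ot(n^2\varepsilon^{-2})$ in total. One evaluation of $Y(\omega)$ takes time $O(n+|\omega|)$ by a graph search. After time $T_0$, its expected cost is $O(n+W)$ by Lemma~\ref{lem:chain}(a). So the evaluations also cost $\Ot(n^2\varepsilon^{-2})$.

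In line 7, balance is tested by a graph search in time $O(n+m)$. The $i$th call has expected cost $n^2\log^{O(1)}(ni)$, independently of the event $N\ge i$. For $i\ge1/s$, its output is balanced with probability at least $s-1/(40i^2)\ge s/2$. Thus $N$ is stochastically dominated by $\lceil1/s\rceil$ plus a sum of $K$ independent geometric variables of mean $2/s$. Line 7 therefore has expected cost $\Ot(n^2K/s)$. This proves Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:chain}}\label{pf:chain}

Write $\nabla_ef(\omega)=f(\omega\cup e)-f(\omega\setminus e)$, which does not depend on the state of $e$. Let $P_t$ be the semigroup of the chain. Its Dirichlet form is
\[
\cD(f,h)=\sum_e(1-w_e)\,\E_\phi[\one_{e\in\omega}\nabla_ef\,\nabla_eh].
\]
Under $\phi$, given all other edges, $e$ is open with probability $w_e$ or $2w_e/(1+w_e)$. Both values lie in $[w_e,2w_e]$. Hence, if $\nabla_ef\,\nabla_eh\ge0$ for all $e$,
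\begin{equation}\label{eq:Dlower}
\cD(f,h)\ge\sum_ew_e(1-w_e)\,\E_\phi[\nabla_ef\,\nabla_eh].
\end{equation}

\paragraph{A rooted covariance bound.}
We claim that for every vertex $u$ and every function $f$,
\begin{equation}\label{eq:root}
\big|\Cov_\mu(\hat f(F),d_F(u))\big|\le2\sum_ew_e(1-w_e)\,\E_\phi|\nabla_ef| .
\end{equation}
Note that the constant does not depend on the degree of $u$.

Let $I,J\sim\mu$ be independent. For each cycle $C$ through $u$ in the partition of $I\oplus J$, put $b_C=d_{I\cap C}(u)-d_{J\cap C}(u)\in\{0,\pm2\}$. These numbers sum to $d_I(u)-d_J(u)$, and switching $C$ negates $b_C$. Therefore
\[
\Cov_\mu(\hat f(F),d_F(u))=\E\sum_{C\ni u}\hat f(I)\,b_C=\frac12\,\E\sum_{C\ni u}\big(\hat f(I)-\hat f(I\oplus C)\big)b_C .
\]
By the triangle inequality and Lemma~\ref{lem:switch}, the absolute value is at most $S^{(1)}_{uu}(\hat f)\le\cG^{(1)}_u(\hat f)$. For $e\notin A$,
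\[
w(A\cup e)\,|\hat f(A\cup e)-\hat f(A)|\le w_e(1-w_e)\,w(A)\,\E|\nabla_ef(A\cup\xi)| .
\]
Sum this over $A\in\cL_{ux}$ and apply Lemma~\ref{lem:lift}(b) to $|\nabla_ef|$. Each of the two ends $x$ of $e$ contributes at most $w_e(1-w_e)\E_\phi|\nabla_ef|$ to $\cG^{(1)}_u(\hat f)$. This proves \eqref{eq:root}.

\paragraph{Part (a).}
We follow the method of \cite{FGZ}, using the weighted edge count $M(\omega)=\sum_{e\in\omega}1/(1-w_e)$. Differentiate the identity $\E_\phi f=\E_\mu\hat f$ with respect to $\log w_e$ and sum over $e$. With $(F,\omega)$ as in Lemma~\ref{lem:lift}(a), this gives
\[
\Cov_\phi(f,M)=\Cov_\mu(\hat f(F),|F|)+\sum_ew_e\,\E[\one_{e\notin F}\nabla_ef(\omega)].
\]
Let $f$ be increasing. Using $|F|=\frac12\sum_ud_F(u)$, then \eqref{eq:root}, and then \eqref{eq:Dlower}, we get
\begin{equation}\label{eq:mono}
\Cov_\phi(f,M)\le(n+1)\sum_ew_e\,\E_\phi\nabla_ef\le(n+1)\,\cD(f,M).
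\end{equation}

The opening rates increase with $\omega$ and the closing rates are constant, so the chain has a coupling that preserves inclusion. By reversibility, the density of $\omega_t$ with respect to $\phi$ is $f_t(\omega)=P_t(\omega,E)/\phi(E)$. The coupling shows that $f_t$ is increasing. Put
\[
a(t)=\E M(\omega_t)-\E_\phi M=\Cov_\phi(f_t,M).
\]
By \eqref{eq:mono}, $a'(t)=-\cD(f_t,M)\le-a(t)/(n+1)$. Also $a(0)=\sum_e\phi(e\notin\omega)/(1-w_e)\le m$. Couple $\omega_t$ with a stationary chain $\omega_t'\subseteq\omega_t$. Then $\E|\omega_t\setminus\omega'_t|\le a(t)\le me^{-t/(n+1)}$. Both claims follow, since $\E_\phi|\omega|\le2W$.

\paragraph{Part (b).}
By Lemma~\ref{lem:lift}(a), $Y(\omega)=\E[d_F(o)\mid\omega]$ and $\hat f(F)=\E[f(\omega)\mid F]$. Hence $\Cov_\phi(f,Y)=\Cov_\mu(\hat f(F),d_F(o))$. By \eqref{eq:root}, the Cauchy--Schwarz inequality and \eqref{eq:Dlower}, every $f$ satisfies
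\begin{equation}\label{eq:dual}
|\Cov_\phi(f,Y)|\le2\sum_ew_e(1-w_e)\,\E_\phi|\nabla_ef|\le2\sqrt{W\,\cD(f,f)} .
\end{equation}

Let $c(t)=\Cov_\phi(Y,P_tY)$. By reversibility, $c$ is nonnegative and nonincreasing. Take $f=\int_0^\infty P_t(Y-\E_\phi Y)\,dt$, which converges because the chain is finite and irreducible. The generator maps $f$ to $-(Y-\E_\phi Y)$, so
\[
\cD(f,f)=\Cov_\phi(f,Y)=\int_0^\infty c(t)\,dt .
\]
Substituting into \eqref{eq:dual} gives $\int_0^\infty c(t)\,dt\le4W$.

To bound $c(0)$, delete $o$ from $(V,\omega)$, and let $a_i$ be the number of open edges between $o$ and the $i$th remaining component. Then $2Y=\sum_ia_i\one_{a_i\ge2}$. Opening an edge increases one $a_i$ by one, or merges two components, or changes nothing. In each case $2Y$ changes by at most $2$. So $|\nabla_eY|\le1$, and the first inequality of \eqref{eq:dual} with $f=Y$ gives $c(0)\le2W$. Consequently
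\[
\Var\Big(\frac1T\sum_{t=1}^TY(\omega_t)\Big)\le\frac1T\Big(c(0)+2\sum_{t\ge1}c(t)\Big)\le\frac1T\Big(c(0)+2\int_0^\infty c(t)\,dt\Big)\le\frac{10W}T .
\]

\paragraph{Part (c).}
Generate opening attempts at total rate $2W$, choosing the edge $e$ with probability $w_e/W$ by binary search. If $e$ is closed, open it with probability $1$ when its ends are connected, and with probability $1/2$ otherwise. Give each open edge an exponential lifetime of rate $1-w_e$, and keep the closing times in a heap. This reproduces the rates of the chain.

The expected number of attempts is $2Wt$, and the number of closings is at most $m$ plus the number of attempts. The structure of \cite{HLT} supports edge insertions, deletions and connectivity queries in amortized time $O(\log^2n)$. Parallel edges are handled with one counter for each adjacent pair of vertices. The bound follows.

\subsection{Proof of Lemma~\ref{lem:contract}}

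The contraction in \cite{FGZ} is stated for a fixed uniform interaction. To allow arbitrary weights we use a sampling argument in the style of \cite{KKT,GKK}.

Let $\xi'$ contain each edge $e$ independently with probability $w_e/k$. Let $q_e$ be the probability that the ends of $e$ are connected in $\xi'$. The edge $e$ is a bridge of $\xi'$ with probability at least $(1-q_e)w_e/k$, and a graph has fewer than $n$ bridges. So the edges with $q_e\le3/4$ have total weight at most $4kn$.

By Hoeffding's inequality, with probability at least $1-\delta$ every empirical frequency in the procedure is within $1/4$ of its $q_e$. Assume this event. Unmarked edges then have $q_e\le3/4$, so the rule that marks all edges is not invoked. Every marked edge has $w_e=1$ or $q_e\ge1/4$.

The union of $k$ independent copies of $\xi'$ is stochastically dominated by $\xi$, and hence by $\phi$, by Lemma~\ref{lem:lift}(a). Under $\phi$, the ends of a marked edge are therefore disconnected with probability at most $(3/4)^k\le\delta/m$. Let $\mathcal A$ be the event that the ends of all marked edges are connected. Then $\phi(\mathcal A)\ge1-\delta$.

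Let $\kappa'(\omega)$ count the components of $\omega$ in $G'$. We have $\kappa'\le\kappa$, with equality on $\mathcal A$. Hence
\[
\frac{2^{n'-n}\Zd(G')}{\Zd}=\E_\phi\,2^{\kappa'-\kappa}\in[1-\delta,1].
\]
It follows that $\phi'(\omega)\ge\phi(\omega)$ for $\omega\in\mathcal A$, so the total variation distance is at most $1-\phi(\mathcal A)\le\delta$.

\subsection{Proof of Lemma~\ref{lem:quad}}\label{pf:quad}

Expanding the products shows that
\[
Q(\eta^2)=2^{-n'}\sum_{\sigma\in\{\pm1\}^{V(H)}}\ \prod_{e=uv\in E(H)}(1+w_e\sigma_u\sigma_v)\prod_{v\in V(H)}(1+\eta\sigma_v).
\]
The Lee--Yang theorem \cite{LY} states that, for weights in $[0,1)$, the polynomial
\[
\sum_\sigma z^{|\{v:\sigma_v=-1\}|}\prod_{e=uv}(1+w_e\sigma_u\sigma_v)
\]
has no zero with $|z|<1$. Taking $z=(1-\eta)/(1+\eta)$ shows that $Q(\eta^2)\ne0$ when $\operatorname{Re}\eta>0$. Since $Q(0)>0$, all zeros of $Q$ are negative reals. Thus
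\[
Q(x)=Q(0)\prod_{l=1}^d(1+a_lx),\qquad\rho(x)=\sum_{l=1}^d\frac{a_l}{1+a_lx},\qquad a_l>0,\quad d\le n/2 .
\]

The value $\rho(0)$ is the sum of the two-point functions of $H$ over unordered pairs of distinct vertices. By Lemma~\ref{lem:lift}(b), $\rho(0)\le n^2/2$. As $\rho$ is nonincreasing, the interval $[0,2^{-r}]$ contributes at most $n^22^{-r-1}\le\alpha/2$ to the integral.

Now consider one of the intervals $[b,2b]$, with midpoint $c=3b/2$. For $a>0$ and $x$ in this interval,
\[
\frac a{1+ax}=\frac a{1+ac}\sum_{i\ge0}\Big(-\frac{a(x-c)}{1+ac}\Big)^i .
\]
The prefactor is at most $1/c$, and the ratio of the series is at most $1/3$ in absolute value. Keeping the terms with $i<r$ leaves an error of at most $3^{-r}/b$. So $\rho$ is uniformly within $n3^{-r}/(2b)$ of a polynomial of degree less than $r$. The rule is exact for this polynomial and has positive weights with sum $b$. Its error on the interval is therefore at most $n3^{-r}$. Over all $r$ intervals, the error is at most $rn3^{-r}\le n2^{-r}\le\alpha/2$, which proves the first claim.

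On each interval, the positive numbers $\lambda_j/(2x_j)$ sum to at most $b/(2b)=1/2$. Their squares thus sum to at most $1/4$, which proves the second claim.

\end{document}
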